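\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\xb}{\overline{x}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\setlist[enumerate,1]{label=(\roman*)}

\begin{document}

\title{The Boosted DC Algorithm for linearly constrained cubic programming: convergence without boundedness assumptions}
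\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arag\'on Artacho, Campoy and Vuong showed that the Boosted Difference of Convex functions Algorithm (BDCA) generates a bounded and convergent sequence on every solvable quadratic program with a Slater point. We extend their theorem to cubic polynomials, and to minima of finitely many of them. If such a function is bounded below on an arbitrary polyhedron then, for a large class of DC decompositions, every BDCA sequence has finite length and converges to a Karush--Kuhn--Tucker point. Neither coercivity nor the existence of a cluster point is assumed. The degree cannot be raised further: on a quartic program with a unique solution, the iterates tend to infinity from an open set of starting points. We also prove that convergence to a local minimizer occurs at the rate $O(1/k)$ in every dimension, and that this rate is optimal. The main tool is a one-sided \L{}ojasiewicz inequality that holds uniformly on unbounded polyhedra. We derive it by showing that a cubic form which is nonnegative on a polyhedral cone has nonnegative coefficients on each cone of a finite simplicial cover.
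\end{abstract}

\section{Introduction}

This paper deals with the DC (difference of convex functions) program
\begin{equation}\label{eq:P}\tag{$\mathcal{P}$}
\left\{\begin{array}{ll}
\displaystyle\min_{x\in\RR^n}& \phi(x) := g(x) - h(x) \vspace{1ex}\\
\text{s.t.} &\ip{a_i, x}\leq b_i,~i=1,\ldots,p,
\end{array}\right.
\end{equation}
where $g,h:\RR^n\to\RR$ are convex, $g$ is smooth, and $\phi$ is a polynomial of degree at most three or the minimum of finitely many such polynomials. The feasible set $\Fc$ is nonempty, but it may be unbounded and may have empty interior.

The standard method for \eqref{eq:P} is the DC Algorithm (DCA) \cite{TT97}. The Boosted DC Algorithm (BDCA) \cite{AFV,AV} adds a line search to each DCA step. Arag\'on Artacho, Campoy and Vuong \cite{ACV} adapted it to linear constraints and obtained two results under the Slater condition. First, if the primal and dual iterates are bounded, then every cluster point is a Karush--Kuhn--Tucker (KKT) point \cite[Theorem~3.1]{ACV}. Second, if $\phi$ is quadratic, $g=\frac{\sigma}{2}\|\cdot\|^2+\ip{q,\cdot}$ and \eqref{eq:P} has a solution, then boundedness need not be assumed: every BDCA sequence converges geometrically to a KKT point \cite[Theorem~4.1]{ACV}.

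Theorems of the second kind were proved for DCA by Tuan \cite{Tuan} and, with another decomposition, by Cuong, Lim and Yen \cite{CLY}. They concern quadratic programs and rest on the error bound of Luo and Tseng \cite{LT}. Dong and Tao \cite{DT} treat functions $h$ of maximum type under error bounds of this kind, which they take as hypotheses. For polynomials of higher degree, a version of BDCA has been developed by Zhang and Niu \cite{ZN}. In that setting, convergence of the whole sequence is usually derived from the Kurdyka--\L{}ojasiewicz inequality \cite{AB,AV,LHP,Niu}. As this inequality is local, one has to know in advance that the sequence is bounded, or at least that it has a cluster point. To our knowledge, it was not known whether this hypothesis can be dropped for nonconvex cubic programs, even for DCA.

Cubic programs are the natural next case, because a cubic polynomial that is bounded below on a polyhedron attains its infimum there. This extension of the Frank--Wolfe theorem \cite{FW} is due to Andronov, Belousov and Shironin \cite{ABS}; see also Klatte \cite{Klatte}. However, the existence of a solution does not in general keep the iterates bounded (Example~\ref{ex:quartic}). Moreover, the Luo--Tseng error bound is false in degree three (Example~\ref{ex:errorbound}), so the proofs for quadratic programs do not carry over.

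Our aim is to show that the cubic case nevertheless has a positive answer. If $\phi$ is bounded below on $\Fc$, then every BDCA sequence has finite length and converges to a KKT point (Theorem~\ref{th:main}). The trial step-sizes are arbitrary if the curvature of $g$ grows at most quadratically, and $g$ may be any strongly convex polynomial if the step-sizes are bounded. We also give rates (Theorem~\ref{th:rates}), which contain \cite[Theorem~4.1]{ACV} as a special case. When the limit is a local minimizer, the iterates converge as $O(1/k)$ and the values as $O(1/k^3)$, whatever the dimension. The degree three and these two rates are best possible.

The paper is arranged as follows. Section~\ref{sec:pre} contains the algorithm and our assumptions. In Section~\ref{sec:loj} we describe the structure of a cubic polynomial that is bounded below on a polyhedron, and deduce a global \L{}ojasiewicz inequality. Convergence is proved in Section~\ref{sec:conv} and the rates in Section~\ref{sec:rates}. Section~\ref{sec:ex} is devoted to examples, and Section~\ref{sec:end} lists what remains open.

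\section{Preliminaries}\label{sec:pre}

We write $\mathbb{B}(x,R)$ for the closed Euclidean ball and $N_P(x)$ for the normal cone to a convex set $P$ at $x\in P$. For a differentiable function $f$, we set
$$D_f(z,x):=f(z)-f(x)-\ip{\nabla f(x),z-x},\qquad r_{f,P}(x):=\dist\big(0,\nabla f(x)+N_P(x)\big).$$
If $f$ is strongly convex with parameter $\rho$, then $D_f(z,x)\geq\frac{\rho}{2}\|z-x\|^2$. A \emph{cubic form} is a homogeneous polynomial of degree three, or the zero polynomial.

Let $I(x):=\{i\mid\ip{a_i,x}=b_i\}$. By Farkas' lemma, $N_\Fc(x)=\cone\{a_i\mid i\in I(x)\}$ for all $x\in\Fc$, with no constraint qualification. Hence $\xb\in\Fc$ is a \emph{KKT point} of \eqref{eq:P} exactly when
\begin{equation}\label{eq:KKT}
\overline{u}-\nabla g(\xb)\in N_\Fc(\xb)\quad\text{for some }\overline{u}\in\partial h(\xb).
\end{equation}

\begin{assumption}\label{as:1}
We have $h=\max\{h_1,\ldots,h_m\}$, and $g,h_1,\ldots,h_m:\RR^n\to\RR$ are continuously differentiable and strongly convex with parameter $\rho>0$. The function $\phi$ is bounded below on $\Fc$.
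\end{assumption}

We put $\phi_j:=g-h_j$, so that $\phi=\min_j\phi_j$. The method under study is \cite[Algorithm~1]{ACV}, which we recall.

\begin{algorithm}[H]\caption{BDCA for \eqref{eq:P}, with $x_0\in\Fc$, $\alpha>0$ and $\beta\in{]0,1[}$}
\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
\State Pick $u_k\in\partial h(x_k)$ and let $y_k$ minimize $g-\ip{u_k,\cdot}$ over $\Fc$.
\State Put $d_k:=y_k-x_k$. If $d_k=0$, stop and return $x_k$.
\State If $I(y_k)\subseteq I(x_k)$, pick any $\lambda_k\geq0$ with $y_k+\lambda_kd_k\in\Fc$; else put $\lambda_k:=0$.
\State Replace $\lambda_k$ by $\beta\lambda_k$ until $\phi(y_k+\lambda_kd_k)\leq\phi(y_k)-\alpha\lambda_k^2\|d_k\|^2$.
\State Put $x_{k+1}:=y_k+\lambda_kd_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Under Assumption~\ref{as:1} the backtracking in Line~5 is finite \cite[Proposition~3.1]{ACV}. The choice $\lambda_k=0$ for all $k$ gives DCA. Since $\partial h(x_k)$ is the convex hull of the gradients of the active functions, we can write
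\begin{equation}\label{eq:uk}
u_k=\sum_{j\in J_k}\nu_{k,j}\nabla h_j(x_k),\qquad \nu_{k,j}>0,\quad\sum_{j\in J_k}\nu_{k,j}=1,
\end{equation}
where $\phi_j(x_k)=\phi(x_k)$ for all $j\in J_k$.

\begin{assumption}\label{as:2}
Each $\phi_j$ is a polynomial of degree at most three. For each $k$, the polynomials $\phi_j$ with $j\in J_k$ have the same terms of degree three.
\end{assumption}

\begin{assumption}\label{as:3}
At least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item there is $L>0$ such that, for every $R>0$, $\nabla g$ is Lipschitz continuous on $\mathbb{B}(0,R)$ with constant $L(1+R^2)$;
\item $g$ is a polynomial and $\sup_k\lambda_k<+\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}
The second part of Assumption~\ref{as:2} is automatic if $m=1$, or if all the $\phi_j$ are quadratic. In general, it can be enforced by taking for $u_k$ the gradient of one active function $h_j$.

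Condition (a) covers every $g$ with a Lipschitz gradient and every polynomial $g$ of degree at most four, while (b) covers DCA with every polynomial decomposition. A decomposition satisfying (a) always exists. Indeed, the function $g=\frac{\sigma}{2}\|\cdot\|^2+\frac{\sigma}{3}\|\cdot\|^3$, of the type used in \cite{LFN}, satisfies $\nabla^2g(x)\succeq\sigma(1+\|x\|)I$. As $\nabla^2\phi_j$ is affine, all the functions $g-\phi_j$ are strongly convex for large $\sigma$.
\end{remark}

We will use two known results. The first collects standard facts on semialgebraic functions \cite{BCR,DM}. Recall that, by the Tarski--Seidenberg theorem, sets and functions defined from semialgebraic data by first-order formulas are semialgebraic.

\begin{lemma}\label{le:sa}
A set-valued map with semialgebraic graph and nonempty values has a semialgebraic selection. A semialgebraic function on ${]0,\varepsilon[}$ coincides near $0$ with a convergent Puiseux series $\sum_{l\geq l_0}c_ls^{l/q}$, where $l_0$ and $q\geq1$ are integers.
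\end{lemma}

The second is the effective \L{}ojasiewicz inequality of D'Acunto and Kurdyka \cite{DK}, in degree three. It is only needed for Theorem~\ref{th:rates}(i).

\begin{lemma}\label{le:DK}
Let $f:\RR^N\to\RR$ be a polynomial of degree three with $\nabla f(z)=0$, and let $\theta:=1-1/(3\cdot6^{N-1})$. There is $\kappa>0$ such that $\|\nabla f(x)\|\geq\kappa|f(x)-f(z)|^\theta$ for all $x$ near $z$.
\end{lemma}

\section{A \L{}ojasiewicz inequality for cubic polynomials on polyhedra}\label{sec:loj}

Let $E$ be a Euclidean space of dimension $N\geq1$. Given an ordered orthonormal basis $e=(e_1,\ldots,e_N)$ and a number $M\geq1$, consider the cone
$$K(e,M):=\Big\{\sum_{i=1}^N t_ie_i\;\Big|\;t_i\geq Mt_{i+1}\text{ for }i<N,\ \ t_N\geq0\Big\},$$
which shrinks as $M$ grows. It is the nonnegative orthant in the linear coordinates $z_i:=t_i-Mt_{i+1}$ for $i<N$ and $z_N:=t_N$. Conversely,
\begin{equation}\label{eq:tz}
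t_i=\sum_{j\geq i}M^{j-i}z_j.
\end{equation}
The first lemma says that finitely many of these cones cover $E$, however thin they are required to be.

\begin{lemma}\label{le:cover}
Assign a number $M(e)\geq1$ to every ordered orthonormal basis $e$ of $E$. Then finitely many of the cones $K(e,M(e))$ cover $E$.
\end{lemma}
\begin{proof}
We use induction on $N$. For $N=1$ the cones are the two half-lines. Let $N\geq2$ and fix a unit vector $e_1$. By the induction hypothesis, there are finitely many bases $e'$ of $e_1^\perp$ such that the cones $K(e',M(e_1,e'))$ cover $e_1^\perp$. Let $M^*$ be the largest of the corresponding numbers $M(e_1,e')$.

Take $x=t_1e_1+x'$ with $x'\in e_1^\perp$ and $t_1>M^*\|x'\|$. Then $x'\in K(e',M(e_1,e'))$ for one of the selected bases, and its first coordinate $t_2$ is at most $\|x'\|$. Thus $x\in K(e,M(e))$ for $e=(e_1,e')$. So finitely many of the cones cover a neighborhood of $e_1$, and compactness of the unit sphere completes the proof.
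\end{proof}

The next lemma is the key step, and it depends on the degree being three.

\begin{lemma}\label{le:key}
Let $\Phi$ be a cubic form that is nonnegative on $K(e,M_0)$. For all large $M$, the coefficients of $\Phi$ in the coordinates $z$ of $K(e,M)$ are nonnegative.
\end{lemma}
\begin{proof}
We may assume $\Phi\neq0$. Write $\Phi=\sum_{i\leq j\leq l}c_{ijl}\,t_it_jt_l$, and order the set $A:=\{(i,j,l)\mid c_{ijl}\neq0\}$ componentwise.

We first claim that $c_{ijl}>0$ for every minimal element $(i,j,l)$ of $A$. Define the nondecreasing weights
$$\omega_q:=\begin{cases}0,&q\leq i,\\ 2,&i<q\leq j,\\ 3,&j<q\leq l,\\ 6,&l<q.\end{cases}$$
Then $\omega:=\omega_i+\omega_j+\omega_l\leq5$. By minimality, any other triple $(i',j',l')\in A$ satisfies $i'>i$, or $j'>j$, or $l'>l$. In the first case its three weights are at least $2$; in the second, two of them are at least $3$; in the third, one of them is $6$. In all cases its total weight is at least $6$. For $\tau\in{]0,1]}$, the point with coordinates $t_q=M_0^{-q}\tau^{\omega_q}$ lies in $K(e,M_0)$, and evaluating $\Phi$ there gives
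$$0\leq c_{ijl}M_0^{-(i+j+l)}\tau^{\omega}+O(\tau^6).$$
Dividing by $\tau^\omega$ and letting $\tau\searrow0$ proves the claim.

For polynomials $p_1,p_2$, write $p_1\geq_z p_2$ if $p_1-p_2$ has nonnegative coefficients in $z$. By \eqref{eq:tz}, we have $t_i\geq_z M^{i'-i}t_{i'}\geq_z0$ whenever $i\leq i'$. Such inequalities can be multiplied, so
$$t_it_jt_l\geq_z M\,t_{i'}t_{j'}t_{l'}\geq_z0\quad\text{if }(i,j,l)\leq(i',j',l')\text{ and the triples differ}.$$
Let $\Theta$ be the sum of the monomials $t_it_jt_l$ over the minimal elements of $A$. Let $\gamma>0$ be the least of their coefficients in $\Phi$, and let $\Gamma$ be the sum of the absolute values of the remaining coefficients. Each nonminimal triple of $A$ lies above a minimal one, so $\Theta/M\geq_z t_{i'}t_{j'}t_{l'}$ for all such triples. Therefore $\Phi\geq_z(\gamma-\Gamma/M)\Theta\geq_z0$ as soon as $M\geq\Gamma/\gamma$.
\end{proof}

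\begin{theorem}\label{th:cover}
Let $\Phi$ be a cubic form that is nonnegative on a polyhedral convex cone $K$ of dimension $N\geq1$. Then $K$ is the union of finitely many cones $\cone\{v_1,\ldots,v_N\}$, each with linearly independent generators, such that the polynomial $z\mapsto\Phi(\sum_iz_iv_i)$ has nonnegative coefficients.
\end{theorem}
\begin{proof}
Let $E$ be the linear span of $K$. In $E$, the cone $K$ has nonempty interior and is defined by finitely many inequalities $\ell\geq0$, with $\ell$ linear and nonzero. Fix a basis $e$ and write $\ell=\sum_ic_it_i$. By \eqref{eq:tz}, the coefficient of $z_j$ in $\ell$ is $\sum_{i\leq j}c_iM^{j-i}$. For large $M$, it is zero or has the sign of the first nonzero $c_i$. Hence each $\ell$ is either nonnegative or nonpositive on $K(e,M)$.

We can therefore choose $M(e)$ so that $K(e,M(e))$ is either contained in $K$ or disjoint from its interior. In the first case we enlarge $M(e)$ so that the conclusion of Lemma~\ref{le:key} holds. By Lemma~\ref{le:cover}, finitely many of these cones cover $E$. Those contained in $K$ cover the interior of $K$ and, being closed, they cover $K$.
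\end{proof}

\begin{remark}
Certificates of this kind are well known for polynomials that are strictly positive on a simplex; see, e.g., \cite{Leroy}. Theorem~\ref{th:cover} allows arbitrary zeros, and we have not found it in the literature. In degree four, Sloth \cite{Sloth} gave a polynomial that is nonnegative on a triangle and has no such certificate on any subdivision.
\end{remark}

\begin{corollary}\label{co:cells}
Let $f$ be a polynomial of degree at most three with $f\geq c_0$ on a nonempty polyhedron $P$. Then $P$ is a finite union of sets of the form
\begin{equation}\label{eq:cell}
S=\Big\{\sum_{i\in I_0\cup I_1}z_iv_i\;\Big|\;z\geq0,\ \sum_{i\in I_1}z_i=1\Big\},
\end{equation}
with $I_0$ and $I_1$ disjoint, that have the following properties.
\begin{enumerate}
\item The coordinates $z$ are uniquely determined affine functions of $x\in S$.
\item On $S$ we have $f(x)-c_0=\Phi_S(z)$, for a cubic form $\Phi_S$ with nonnegative coefficients.
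\item $\ip{\nabla f(x),v_i}\geq0$ for all $x\in S$ and $i\in I_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $P=\{x\mid Ax\leq b\}$, then $K:=\{(x,\tau)\mid Ax\leq\tau b,\ \tau\geq0\}$ is the closure of the cone generated by $P\times\{1\}$. Hence the cubic form $\Phi(x,\tau):=\tau^3(f(x/\tau)-c_0)$ is nonnegative on $K$. Apply Theorem~\ref{th:cover}, and scale the generators of each cone to be $(v_i,0)$ for $i\in I_0$ and $(v_i,1)$ for $i\in I_1$. Intersecting the cones with $\{\tau=1\}$ gives the sets \eqref{eq:cell}, together with (i) and (ii). Finally, $\ip{\nabla f(x),v_i}=\partial_i\Phi_S(z)\geq0$ for $i\in I_0$.
\end{proof}

Setting $z_i=0$ for $i\in I_0$ does not increase $f$, so Corollary~\ref{co:cells} contains the existence theorem of \cite{ABS}. We now use (iii) to obtain the main result of this section. Note that its constants do not depend on $\|x\|$.

\begin{theorem}\label{th:loj}
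Let $f$ be a polynomial of degree at most three that is bounded below on a nonempty polyhedron $P$, and let $c\in\RR$. There exist $\varepsilon\in{]0,1]}$, $\kappa>0$ and $\theta\in{[\frac12,1[}$ such that
\begin{equation}\label{eq:loj}
r_{f,P}(x)\geq\kappa\,(f(x)-c)^\theta\quad\text{for all }x\in P\text{ with }c<f(x)<c+\varepsilon.
\end{equation}
\end{theorem}
\begin{proof}
The set $f(P)$ is an interval, so for small $\varepsilon$ it either misses ${]c,c+\varepsilon[}$ or contains it. Only the second case needs a proof. The function $r:=r_{f,P}$ is semialgebraic, and so is
$$\mu(s):=\inf\{r(x)\mid x\in P,\ f(x)=c+s\},\qquad 0<s<\varepsilon.$$
By Lemma~\ref{le:sa}, there is a semialgebraic curve $x(s)\in P$ with
\begin{equation}\label{eq:curve}
f(x(s))=c+s\quad\text{and}\quad r(x(s))\leq\mu(s)+s.
\end{equation}
Apply Corollary~\ref{co:cells} with any lower bound $c_0$ of $f$ on $P$. A semialgebraic subset of $\RR$ is a finite union of points and intervals. Hence, after reducing $\varepsilon$, the curve lies in a single set $S$ of the form \eqref{eq:cell}, and its coordinates $z_i(s)\geq0$ are convergent Puiseux series.

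Let $U$ be the set of indices $i$ for which $z_i$ is unbounded near $0$. Clearly $U\subseteq I_0$. Reducing $\varepsilon$ again, we have $z_i(s)\geq1$ and $z_i'(s)\leq0$ for $i\in U$. The series of the other coordinates contain no negative powers of $s$. Therefore $\widetilde{x}(s):=\sum_{i\notin U}z_i(s)v_i$ satisfies $\|\widetilde{x}'(s)\|\leq Cs^{-\theta}$ for small $s$, with some $C>0$ and $\theta\in{[\frac12,1[}$.

Fix such an $s$, take any $w\in N_P(x(s))$, and put $\eta:=\nabla f(x(s))+w$. The function $\ip{w,x(\cdot)}$ attains its maximum at $s$, so $\ip{w,x'(s)}=0$. For $i\in U$ we have $x(s)-v_i\in S\subseteq P$, whence $\ip{w,v_i}\geq0$. Together with Corollary~\ref{co:cells}(iii), this gives $\ip{\eta,v_i}\geq0$. Differentiating the equality in \eqref{eq:curve}, we obtain
$$1=\ip{\eta,x'(s)}=\ip{\eta,\widetilde{x}'(s)}+\sum_{i\in U}z_i'(s)\ip{\eta,v_i}\leq C\|\eta\|s^{-\theta}.$$
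As $w$ was arbitrary, $\mu(s)+s\geq r(x(s))\geq s^\theta/C$. Since $\theta<1$, it follows that $\mu(s)\geq s^\theta/(2C)$ for all small $s$, which is \eqref{eq:loj}.
\end{proof}

For the rates we need explicit exponents, but only on bounded polyhedra. Part (iii) below is known \cite{LHP,LP}, and part (i) is a direct consequence of \cite{DK}.

\begin{proposition}\label{pr:exp}
In Theorem~\ref{th:loj}, let $P$ be bounded and of dimension at most $N$, where $N\geq1$. Then one can take
\begin{enumerate}
\item $\theta=1-1/(3\cdot6^{N-1})$ in all cases;
\item $\theta=2/3$ if $f\geq c$ on $P$;
\item $\theta=1/2$ if $f$ has degree at most two.
\end{enumerate}
\end{proposition}
\begin{proof}
We start with (i) and (iii). Let $G$ be a face of $P$ and let $f_G$ be the restriction of $f$ to the affine hull of $G$. At a point $x$ of the relative interior of $G$, the cone $N_P(x)$ is orthogonal to $G-x$, so $r_{f,P}(x)\geq\|\nabla f_G(x)\|$.

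Near each $z\in G$ with $f(z)=c$, we have $\|\nabla f_G\|\geq\kappa|f_G-c|^\theta$ for some $\kappa>0$. This is clear if $\nabla f_G(z)\neq0$. If $\nabla f_G(z)=0$ and $f_G$ has degree three, it follows from Lemma~\ref{le:DK}. In the remaining case $f_G(x)-c=\frac12\ip{Q(x-z),x-z}$ with $Q$ symmetric, and $|f_G-c|\leq\frac12\|Q^\dagger\|\,\|\nabla f_G\|^2$, where $Q^\dagger$ is the pseudoinverse. By compactness, finitely many of these neighborhoods cover $\{x\in G\mid|f(x)-c|<\varepsilon\}$ for small $\varepsilon$. As $P$ has finitely many faces, (i) and (iii) follow.

For (ii), apply Corollary~\ref{co:cells} with $c_0=c$. Since $P$ is bounded, $I_0=\emptyset$ for every set $S$. Let $x\in S$ with $s:=f(x)-c=\Phi_S(z)>0$. Let $\Gamma$ be the sum of the coefficients of $\Phi_S$ and $\gamma$ the least positive one. Some monomial $z_iz_jz_l$ with positive coefficient is at least $s/\Gamma$. If $z_i$ is its smallest factor, then $z_i>0$ and
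$$\partial_i\Phi_S(z)\geq\gamma z_jz_l\geq\gamma(s/\Gamma)^{2/3}.$$
By Euler's identity, $\ip{\nabla f(x),v_i-x}=\partial_i\Phi_S(z)-3s$. Since $z_i>0$, we have $x-t(v_i-x)\in S$ for small $t>0$, so $\ip{w,v_i-x}\geq0$ for all $w\in N_P(x)$. Consequently,
$$r_{f,P}(x)\operatorname{diam}P\geq\gamma(s/\Gamma)^{2/3}-3s,$$
which gives (ii) because there are finitely many sets $S$.
\end{proof}

\section{Convergence of the Boosted DC Algorithm}\label{sec:conv}

From now on, $C$ denotes a positive constant that does not depend on $k$ or on the points under consideration, and that may change from line to line. With the notation of \eqref{eq:uk}, we set
$$h^k:=\sum_{j\in J_k}\nu_{k,j}h_j,\qquad\phi^k:=g-h^k,\qquad\Delta_k:=\phi(x_k)-\phi(x_{k+1}),\qquad M_1:=\frac1\rho+\frac1\alpha.$$
Then $u_k=\nabla h^k(x_k)$, $\phi^k\geq\phi$ and $\phi^k(x_k)=\phi(x_k)$. The optimality condition for $y_k$ reads
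\begin{equation}\label{eq:wk}
w_k:=u_k-\nabla g(y_k)\in N_\Fc(y_k).
\end{equation}
We begin with the standard descent properties (cf.\ \cite[Sections~3 and~4]{ACV}), keeping track of the terms $D_g$ and $D_{h^k}$.

\begin{proposition}\label{pr:basic}
Under Assumption~\ref{as:1}, if BDCA stops, it returns a KKT point. At every iteration where it does not stop,
\begin{enumerate}
\item $\phi(x_{k+1})\leq\phi^k(y_k)\leq\phi(x_k)$;
\item $\Delta_k\geq D_g(x_k,y_k)+D_{h^k}(y_k,x_k)+\alpha\lambda_k^2\|d_k\|^2\geq(\rho+\alpha\lambda_k^2)\|d_k\|^2>0$;
\item $\|x_{k+1}-x_k\|^2\leq M_1\Delta_k$.
\end{enumerate}
If the sequence is infinite, then $\Delta_k\to0$ and every cluster point of $\{x_k\}$ is a KKT point.
\end{proposition}
\begin{proof}
If $d_k=0$, then \eqref{eq:wk} is \eqref{eq:KKT}. Otherwise, a direct computation gives
$$\phi(x_k)-\phi^k(y_k)=D_g(x_k,y_k)+D_{h^k}(y_k,x_k)+\ip{w_k,d_k},$$
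and $\ip{w_k,d_k}\geq0$ because $x_k\in\Fc$. Line~5 yields $\phi(x_{k+1})\leq\phi^k(y_k)-\alpha\lambda_k^2\|d_k\|^2$. This proves (i) and (ii), and (iii) follows from the Cauchy--Schwarz inequality $(1+\lambda_k)^2\leq M_1(\rho+\alpha\lambda_k^2)$.

As $\phi$ is bounded below on $\Fc$, we have $\Delta_k\to0$ and hence $d_k\to0$. If $x_k\to\xb$ along a subsequence, then the corresponding $u_k$ are bounded by \eqref{eq:uk}, and we may assume that they converge. Since $\partial h$ and $N_\Fc$ have closed graphs, \eqref{eq:wk} gives \eqref{eq:KKT} in the limit.
\end{proof}

The Hessian of a cubic polynomial is unbounded, so $\nabla g$ and $\nabla h_j$ cannot in general both be globally Lipschitz. The next lemma bounds their local Lipschitz constants by a weight that changes slowly along the iterates.

\begin{lemma}\label{le:W}
Under Assumptions~\ref{as:1}--\ref{as:3}, there is a continuous function $W:\RR^n\to{[1,+\infty[}$ such that, for all $x$ and $k$,
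\begin{enumerate}
\item $1+\|x\|\leq CW(x)$;
\item each $\nabla h_j$ is Lipschitz continuous on $\mathbb{B}(x,2)$ with constant $CW(x)^2$;
\item $W(x_{k+1})\leq W(x_k)+C\sqrt{\Delta_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\|\nabla^2\phi_j\|\leq C(1+\|x\|)$ on $\mathbb{B}(x,2)$, it suffices to prove (i), (iii), and (ii) with $g$ in place of $h_j$. In case (a) of Assumption~\ref{as:3}, these hold for $W(x):=1+\|x\|$, by Proposition~\ref{pr:basic}(iii).

In case (b), define
$$W(x):=\sqrt{1+D_g(0,x)},\qquad\|e\|_x:=\ip{\nabla^2g(x)e,e}^{1/2},\qquad T:=1+\sup_k\lambda_k.$$
Property (i) follows from strong convexity. For $x,e\in\RR^n$, the function $\pi(t):=\|e\|_{x+te}^2$ is a nonnegative polynomial of degree at most $\deg g-2$, and $D_g(x,x+e)=\int_0^1t\pi(t)\,dt$. On polynomials of bounded degree, the norms $\max_{[0,T]}|\pi|$ and $\int_0^1t|\pi(t)|\,dt$ are equivalent. Thus
\begin{equation}\label{eq:norms}
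\|e\|^2_{x+te}\leq CD_g(x,x+e)\quad\text{for all }x,e\in\RR^n\text{ and }t\in[0,T].
\end{equation}
Let $\|z\|\leq1$. Using \eqref{eq:norms} at the point $z$, with $e=x-z$ and $t=1$, we get $\|x-z\|_x^2\leq CD_g(z,x)$. Moreover,
$$D_g(z,x)\leq D_g(z,x)+D_g(-z,x)=2D_g(0,x)+g(z)+g(-z)-2g(0)\leq CW(x)^2.$$
Hence $\|x-z\|_x\leq CW(x)$ whenever $\|z\|\leq1$. Taking $z=0$, and then using the triangle inequality, we obtain
\begin{equation}\label{eq:hess}
\|x\|_x\leq CW(x)\quad\text{and}\quad\|\nabla^2g(x)\|\leq CW(x)^2.
\end{equation}
The gradient of $W^2$ at $x$ is $\nabla^2g(x)x$, so
\begin{equation}\label{eq:gradW}
|\ip{\nabla W(x),e}|\leq\frac{\|x\|_x\|e\|_x}{2W(x)}\leq C\|e\|_x.
\end{equation}
By \eqref{eq:hess} and \eqref{eq:gradW}, $\log W$ is Lipschitz continuous on $\RR^n$. Thus $W\leq CW(x)$ on $\mathbb{B}(x,2)$, and (ii) follows from \eqref{eq:hess}. Finally, \eqref{eq:gradW}, \eqref{eq:norms} and Proposition~\ref{pr:basic}(ii) give
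\[W(x_{k+1})-W(x_k)\leq C\int_0^{1+\lambda_k}\|d_k\|_{x_k+td_k}\,dt\leq C\sqrt{D_g(x_k,y_k)}\leq C\sqrt{\Delta_k}.\qedhere\]
\end{proof}

To handle the case $m>1$, we treat the coefficients in \eqref{eq:uk} as additional variables. Lifted potential functions are common in DC programming (see, e.g., \cite{LPT}); what matters here is that the lifting does not raise the degree.

Let $\delta\in\{2,3\}$ be such that all the $\phi_j$ have degree at most $\delta$ and, for each $k$, those with $j\in J_k$ have the same terms of degree $\delta$. Assumption~\ref{as:2} says that $\delta=3$ is admissible. Let $q_j$ be the sum of the terms of $\phi_j$ of degree less than $\delta$. For each of the finitely many sets $J$ that occur among the $J_k$, the polynomial $\widehat\phi_J:=\phi_j-q_j$ does not depend on $j\in J$. Let $\Lambda_J$ be the unit simplex of $\RR^J$, and define
$$\Psi_J(x,\nu):=\widehat\phi_J(x)+\sum_{j\in J}\nu_jq_j(x),\qquad P_J:=\Fc\times\Lambda_J.$$
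Then $\Psi_J$ is a polynomial of degree at most $\delta$ in $(x,\nu)$, and
\begin{equation}\label{eq:Psi}
\Psi_J(x,\nu)=\sum_{j\in J}\nu_j\phi_j(x)\geq\phi(x)\quad\text{for all }(x,\nu)\in P_J.
\end{equation}
In particular, $\Psi_{J_k}(y_k,\nu_k)=\phi^k(y_k)$.

\begin{lemma}\label{le:res}
Under Assumptions~\ref{as:1}--\ref{as:3}, if $0<\Delta_k\leq\min\{1,\rho\}$ and $J=J_k$, then
$$r_{\Psi_J,P_J}(y_k,\nu_k)\leq CW(x_k)\sqrt{\Delta_k}.$$
\end{lemma}
\begin{proof}
The numbers $q_j(x_k)=\phi(x_k)-\widehat\phi_J(x_k)$, $j\in J$, are all equal, so $-(q_j(x_k))_{j\in J}$ belongs to $N_{\Lambda_J}(\nu_k)$. Together with \eqref{eq:wk}, this shows that
\begin{equation}\label{eq:subgrad}
\Big(\nabla h^k(x_k)-\nabla h^k(y_k),\ \big(q_j(y_k)-q_j(x_k)\big)_{j\in J}\Big)\in\nabla\Psi_J(y_k,\nu_k)+N_{P_J}(y_k,\nu_k).
\end{equation}
We have $\|d_k\|\leq\sqrt{\Delta_k/\rho}\leq1$ and $\deg q_j\leq2$. Hence the second component in \eqref{eq:subgrad} has norm at most $C(1+\|x_k\|)\|d_k\|\leq CW(x_k)\sqrt{\Delta_k}$.

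For the first component, let $\eta:=\nabla h^k(y_k)-\nabla h^k(x_k)$ and assume $\eta\neq0$. The nonnegative function $D_{h^k}(\cdot,x_k)$ has value at most $\Delta_k$ and gradient $\eta$ at $y_k$. By Lemma~\ref{le:W}(ii), its gradient has Lipschitz constant $CW(x_k)^2$ on $\mathbb{B}(y_k,1)\subseteq\mathbb{B}(x_k,2)$. Evaluating it at $y_k-t\eta/\|\eta\|$, we get
$$0\leq\Delta_k-t\|\eta\|+CW(x_k)^2t^2\quad\text{for all }t\in[0,1].$$
The choice $t=\sqrt{\Delta_k}/W(x_k)$ gives $\|\eta\|\leq CW(x_k)\sqrt{\Delta_k}$.
\end{proof}

We can now prove our main result. The summation in the proof is \L{}ojasiewicz's classical argument, as used in \cite{AB}, here carried out with the weight $W$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:1}--\ref{as:3}, for every $x_0\in\Fc$, BDCA either stops at a KKT point of \eqref{eq:P} or generates a bounded sequence such that
$$\sum_{k=0}^{+\infty}\|x_{k+1}-x_k\|<+\infty.$$
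In the latter case, $\{x_k\}$ converges to a KKT point of \eqref{eq:P}.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:basic}, we may assume that the sequence is infinite. Then $\phi(x_k)$ decreases strictly to some $\bar\phi\in\RR$. Put $s_k:=\phi(x_k)-\bar\phi>0$, so that $\Delta_k=s_k-s_{k+1}$. By Proposition~\ref{pr:basic}(i),
\begin{equation}\label{eq:sandwich}
0<s_{k+1}\leq\Psi_{J_k}(y_k,\nu_k)-\bar\phi\leq s_k\to0.
\end{equation}
By \eqref{eq:Psi}, each $\Psi_J$ is bounded below on $P_J$. We apply Theorem~\ref{th:loj} with $c=\bar\phi$ to these finitely many polynomials, and let $\theta\in{[\frac12,1[}$ be the largest of the resulting exponents. Then \eqref{eq:sandwich} and Lemma~\ref{le:res} give $s_{k+1}^\theta\leq CW(x_k)\sqrt{\Delta_k}$ for large $k$. Since $s_k^\theta\leq s_{k+1}^\theta+\Delta_k^\theta$, and $\Delta_k^\theta\leq\sqrt{\Delta_k}$ once $\Delta_k\leq1$, we deduce
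\begin{equation}\label{eq:mainest}
s_k^\theta\leq CW(x_k)\sqrt{\Delta_k}\quad\text{for all large }k.
\end{equation}
Consequently, for all large $k$,
\begin{equation}\label{eq:tail}
\sum_{l\geq k}\frac{\sqrt{\Delta_l}}{W(x_l)}\leq C\sum_{l\geq k}\frac{s_l-s_{l+1}}{s_l^\theta}\leq C\int_0^{s_k}s^{-\theta}\,ds\leq Cs_k^{1-\theta}.
\end{equation}
On the other hand, Lemma~\ref{le:W}(iii) implies
$$\log W(x_{k+1})\leq\log W(x_k)+C\frac{\sqrt{\Delta_k}}{W(x_k)}.$$
By \eqref{eq:tail}, the sequence $\{W(x_k)\}$ is bounded, and hence so is $\{x_k\}$. Returning to \eqref{eq:tail}, we see that $\sum_k\sqrt{\Delta_k}<+\infty$. By Proposition~\ref{pr:basic}, the sequence has finite length and its limit is a KKT point.
\end{proof}

\section{Rates of convergence}\label{sec:rates}

Once the sequence is known to converge, the exponents of Proposition~\ref{pr:exp} can be turned into rates in the usual way \cite{AB}.

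\begin{theorem}\label{th:rates}
Under Assumptions~\ref{as:1}--\ref{as:3}, let BDCA generate an infinite sequence, and let $\xb$ be its limit.
\begin{enumerate}
\item We have $\|x_k-\xb\|=O(k^{-1/(R-2)})$, where $R:=3\cdot6^{n+m-2}$.
\item If $\xb$ is a local minimizer of \eqref{eq:P}, then
$$\|x_k-\xb\|=O(1/k)\quad\text{and}\quad\phi(x_k)-\phi(\xb)=O(1/k^3).$$
\item Suppose that all the $\phi_j$ have degree at most two and that, for each $k$, those with $j\in J_k$ have the same quadratic terms. Then $\{x_k\}$ converges geometrically.
\end{enumerate}
\end{theorem}
\begin{proof}
We keep the notation of the previous proof, so $\bar\phi=\phi(\xb)$. We take $\delta=2$ in case (iii) and $\delta=3$ otherwise. Let $B$ be a closed cube centered at $\xb$, chosen in case (ii) so that $\phi\geq\bar\phi$ on $\Fc\cap B$. The polytopes $P_J':=(\Fc\cap B)\times\Lambda_J$ have dimension at most $n+m-1$. For large $k$, the point $y_k$ is interior to $B$, so $P'_{J_k}$ and $P_{J_k}$ have the same normal cone at $(y_k,\nu_k)$.

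We may therefore derive \eqref{eq:mainest} and \eqref{eq:tail} from Proposition~\ref{pr:exp}, applied to $\Psi_J$ on $P_J'$. This gives $\theta=1-1/R$ in case (i), $\theta=2/3$ in case (ii), where $\Psi_J\geq\bar\phi$ on $P_J'$ by \eqref{eq:Psi}, and $\theta=1/2$ in case (iii). Since $\{W(x_k)\}$ is bounded, these estimates and Proposition~\ref{pr:basic}(iii) yield $\gamma>0$ such that
$$s_k-s_{k+1}\geq\gamma s_k^{2\theta}\quad\text{and}\quad\|x_k-\xb\|\leq Cs_k^{1-\theta}\quad\text{for all large }k.$$
If $\theta=1/2$, then $s_k$ decreases geometrically, which proves (iii). If $\theta>1/2$, then
$$s_{k+1}^{1-2\theta}-s_k^{1-2\theta}\geq(2\theta-1)(s_k-s_{k+1})s_k^{-2\theta}\geq(2\theta-1)\gamma.$$
Hence $s_k=O(k^{-1/(2\theta-1)})$ and $\|x_k-\xb\|=O(k^{-(1-\theta)/(2\theta-1)})$, which proves (i) and (ii).
\end{proof}

\begin{remark}
For $m=1$ and $g=\frac\sigma2\|\cdot\|^2+\ip{q,\cdot}$, Theorem~\ref{th:main} and part (iii) give \cite[Theorem~4.1]{ACV} without the Slater condition. The trial step-sizes remain arbitrary, because Assumption~\ref{as:3}(a) holds.
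\end{remark}

\section{Examples}\label{sec:ex}

The first two examples rely only on Proposition~\ref{pr:basic}. They therefore apply to every decomposition satisfying Assumption~\ref{as:1} with $m=1$ and to all trial step-sizes, in particular to DCA. The first one modifies the classical polynomial $(1-\xi\zeta)^2+\xi^2$, which does not attain its infimum, so that a solution exists.

\begin{example}[Theorem~\ref{th:main} fails in degree four]\label{ex:quartic}
Let
$$\phi(\xi,\zeta):=(1-\xi\zeta)^2+\xi^2(1-\xi)^2,\qquad\Fc:=\RR^2_+.$$
The problem has a Slater point and the unique solution $(1,1)$. For large $\sigma$, the choice $g=\sigma(\|\cdot\|^2+\|\cdot\|^4)$ satisfies Assumptions~\ref{as:1} and~\ref{as:3}(a). Consider the set
$$\Omega:=\Big\{(\xi,\zeta)\in\Fc\;\Big|\;\xi<\tfrac14,\ \ \phi(\xi,\zeta)<\min\big\{\tfrac{9}{256},\tfrac1{4M_1}\big\}\Big\}.$$
It contains $(t,1/t)$ for small $t>0$, and it is open because $\phi\geq1$ on the boundary of $\Fc$. We claim that $\|x_k\|\to+\infty$ whenever $x_0\in\Omega$.

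If $x_k\in\Omega$, then $\|x_{k+1}-x_k\|^2\leq M_1\phi(x_k)<\frac14$, so the first coordinate of $x_{k+1}$ is less than $\frac34$. Since $\phi\geq\frac9{256}$ for $\xi\in[\frac14,\frac34]$, we get $x_{k+1}\in\Omega$. A KKT point in the closure of $\Omega$ would be interior to $\Fc$, so it would satisfy $0<\xi\leq\frac14$ and $\nabla\phi=0$. But $\partial_\zeta\phi=0$ forces $\xi\zeta=1$, and then $\partial_\xi\phi=2\xi(1-\xi)(1-2\xi)>0$. Hence the algorithm does not stop and $\{x_k\}$ has no cluster point.
\end{example}

\begin{example}[The rates in Theorem~\ref{th:rates}(ii) are optimal]
Let $\phi(x):=x^3$ on $\Fc:={[0,+\infty[}$, whose only KKT point is $0$. Suppose that $0<x_k\leq1/(6M_1)$. Then $x_{k+1}<x_k$ and
$$(x_k-x_{k+1})^2\leq M_1(x_k^3-x_{k+1}^3)\leq3M_1x_k^2(x_k-x_{k+1}).$$
Thus $x_k-x_{k+1}\leq3M_1x_k^2\leq x_k/2$, which gives $x_{k+1}>0$ and $1/x_{k+1}-1/x_k\leq6M_1$. Starting from $0<x_0\leq1/(6M_1)$, we conclude that $x_k\geq(1/x_0+6M_1k)^{-1}$ for all $k$.
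\end{example}

\begin{example}[The error bound fails in degree three]\label{ex:errorbound}
Let $f(\xi,\zeta):=\xi+\xi^2\zeta$, the polynomial of Broughton \cite{Bro}, and let $P:=\{(\xi,\zeta)\mid\zeta\geq1\}$. Then $f\geq-\frac14$ on $P$, and the only KKT point is $(-\frac12,1)$. At the points $(-\frac1{2t},t)$ with $t>1$, we have
$$f=-\frac1{4t}\quad\text{and}\quad\nabla f=\Big(0,\frac1{4t^2}\Big).$$
As $t\to+\infty$, the gradient tends to zero while the distance to the KKT set tends to infinity. So the error bound of \cite{LT} does not extend to cubic programs, even with a H\"older exponent. Moreover, $r_{f,P}=4f^2$ at these points. Hence, for $c=0$, inequality \eqref{eq:loj} does not extend to values below $c$ with $|f(x)-c|$ in place of $f(x)-c$. This does no harm to a descent method, which approaches its limiting value from above.
\end{example}

\section{Concluding remarks}\label{sec:end}

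Three is the largest degree for which BDCA, with the decompositions of Assumption~\ref{as:3}, converges from every starting point on every solvable linearly constrained polynomial program. At local minimizers of cubic programs, the worst-case order of convergence of the iterates is exactly $1/k$. Theorems~\ref{th:cover} and~\ref{th:loj} do not involve the algorithm, so they may also be useful for other descent methods.

Some questions remain. We do not know whether Assumption~\ref{as:3} can be weakened to local Lipschitz continuity of $\nabla g$. In particular, our proof does not cover a polynomial $g$ of degree greater than four combined with unbounded step-sizes. We also make no claim that the exponent in Theorem~\ref{th:rates}(i) is optimal.

\end{document}
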